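# PINNs and GaLS with Free Inner Weights: Shallow Networks Are Stable Exactly from Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Physics Informed Neural Network (PINN) can hide a steep transition between its collocation points, and so convergence proofs bound or penalize the weights. We ask what the collocation loss controls when a shallow sigmoid network has an $\ell^1$ bound on its outer weights and no other constraint. For second order Dirichlet problems on smooth uniformly convex domains, the answer depends on the dimension $d$. If $d\le2$, three neurons defeat every set of points. If $d\ge3$, the loss controls the $L^2$ error once there are $\exp(CN\log N)$ points, where $N$ is the width. The constant is of order $\sqrt N$ and the Hölder exponent is independent of $N$. For the Laplacian on a ball, at least $\exp(cN^{1/(3d+1)})$ points are necessary.

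## 1. Introduction

PINNs solve a differential equation by minimizing its squared residual at finitely many points. Zerbinati (2022) reads this as a discrete Galerkin Least Squares (GaLS) principle on the class $\Sigma_{N,M}$ of shallow sigmoid networks with $N$ neurons and outer weights of $\ell^1$ norm at most $M$. The inner weights of this class are unrestricted. His analysis, however, assumes that the discrete energy is definite. It also uses Rademacher bounds for derivatives of neurons, taken from Hong et al. (2021), which need bounded inner weights. This leaves open whether the discrete energy controls anything on $\Sigma_{N,M}$ as it is defined.

Later work suggests that it does not. Doumèche et al. (2023) construct minimizing sequences that converge to step functions, for an ordinary differential equation and for the heat equation in one space variable. Langer (2026) shows that minimizers are far from unique when the width is unrestricted. The convergence results we know of all exclude steep neurons in some way. They use complexity bounds (Shin et al., 2020; Zeinhofer et al., 2023), a penalty on all weights (Doumèche et al., 2023), compactness (Mukherjee et al., 2026), or inverse inequalities imposed on the trial class (Ling et al., 2026).

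We show that for $d\ge3$ none of these is needed. For every $v\in\Sigma_{N,M}$ we prove
$$\|v\|_{L^2(\Omega)}\le CM\sqrt N\Big[(\|v\|_h/M)^{\gamma}+h^{\gamma/N}\Big].$$
Here $\|v\|_h^2$ is the discrete energy, $h$ measures how well the points are distributed, and $\gamma>0$ depends only on $d$.

The reason is geometric. A steep neuron jumps across a whole hyperplane, so its jump reaches the boundary. For $d\ge3$ it does so along a curved edge, and the other neurons cannot cancel it there without violating the equation. The main step is a quantitative statement that the harmonic extension of a threshold network is far from every shallow network of the same width. Related obstructions, to membership in Barron space for ReLU boundary data, are due to E and Wojtowytsch (2020) and Wojtowytsch (2026).

Section 2 sets up the least squares problem, and Section 3 collects approximation results. Section 4 proves the inequality and an a priori error estimate. Section 5 shows that the inequality fails for $d\le2$ and that polynomially many points do not suffice. To our knowledge, the stability result and the lower bound on the number of points are both new.

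## 2. Galerkin Least Squares

Let $\Omega\subset\mathbb R^d$ be bounded and convex, with a smooth boundary whose principal curvatures are positive. For $d=1$ it is an interval. Let
$$\mathcal Lv=-A:\nabla^2v+B\cdot\nabla v$$
be uniformly elliptic, with coefficients in $C^\infty(\overline\Omega)$. We seek $u$ given $\mathcal Lu$ and $u|_{\partial\Omega}$.

The measures on $\Omega$ and $\partial\Omega$ are normalized to have mass one. Constants $c,C>0$ depend only on $\Omega$ and $\mathcal L$ unless indicated. We write $n$ for the outer normal and $\varrho$ for the signed distance to $\partial\Omega$, positive inside. For affine $g$ we put $\|g\|=\sup_\Omega|g|+|\nabla g|$.

The following facts are classical. See Krasovskii (1967) for the kernel bound and Gilbarg and Trudinger (2001) for the gradient and solvability estimates.

**Theorem 1.** *Let $d\ge3$. The Poisson operator $P$ of $\mathcal L$ satisfies $P1=1$, and its kernel satisfies $0\le P(x,\xi)\le C\varrho(x)|x-\xi|^{-d}$. For bounded measurable $\varphi$ on $\partial\Omega$ and smooth $v$ on $\overline\Omega$,*
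$$|\nabla P\varphi|\le C\|\varphi\|_\infty/\varrho,\qquad \|P\varphi\|_{L^2(\Omega)}\le C\|\varphi\|_{L^2(\partial\Omega)},\qquad \|v-Pv\|_{L^2(\Omega)}\le C\|\mathcal Lv\|_{L^2(\Omega)}.$$

In particular the continuous least squares energy controls the $L^2$ norm. Its discrete version, for points $\omega_i\in\Omega$ and $\beta_i\in\partial\Omega$, is
$$\|v\|_h^2=\frac1{N_\Omega}\sum_{i=1}^{N_\Omega}|\mathcal Lv(\omega_i)|^2+\frac1{N_{\partial\Omega}}\sum_{i=1}^{N_{\partial\Omega}}|v(\beta_i)|^2 .$$
The PINN loss of $v$ is $\|u-v\|_h^2$.

Let $h$ be the larger of the two 1-Wasserstein distances between the empirical and the uniform measures. Thus each sample mean of a Lipschitz function $\varphi$ is within $h\operatorname{Lip}(\varphi)$ of the corresponding integral. For independent uniform points and $d\ge3$, Theorem 1 of Fournier and Guillin (2015) gives
$$\mathbb E\,h\le CN_*^{-1/d},\qquad N_*=\min(N_\Omega,N_{\partial\Omega}).\tag{1}$$

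Curvature enters through the next lemma.

**Lemma 2.** *Let $d\ge3$.*

1. *A slab of width $\delta$ meets $\Omega$ and $\partial\Omega$ in sets of measure at most $C\sqrt\delta$.*
2. *Let a hyperplane $H$ with unit normal $\nu$ cut $\Omega$ into two caps of height at least $\tau^2$. Let $e$ be uniform on the unit sphere of $\nu^\perp$. Let $x_0$ be the point of $\Gamma=H\cap\partial\Omega$ at which $e$ is the inner normal of $\Gamma$ in $H$. Then $n(x_0)\in\operatorname{span}(\nu,e)$ and $n(x_0)\cdot e\le-c\tau$. Moreover, for affine $g$ with $\nabla g\perp\nu$ and $0<\kappa\le1/2$,*
$$\operatorname{Prob}\big(|g(x_0)|<\kappa\|g\|\big)\le C\sqrt{\kappa/\tau}.$$

*Proof.* Consider a closed convex hypersurface of dimension at least one, with curvatures between two positive constants. A linear function with unit gradient has two critical points on it, and its tangential gradient is comparable to the distance from them. Remove their $\sqrt\delta$-neighbourhoods and apply the coarea formula to the rest. This bounds the measure of a slab by $C\sqrt\delta$ and proves part 1, the statement for $\Omega$ being clear.

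For part 2, let $r_0^2$ be the smaller cap height. For $x\in\Gamma$, uniform convexity makes the two heights comparable to $|n(x)\mp\nu|^2$. Hence the projection of $n(x)$ on $\nu^\perp$ has length comparable to $r_0\ge\tau$. This gives the claims about $n(x_0)$.

By Meusnier's theorem the curvatures of $\Gamma$ in $H$ are comparable to $1/r_0$. So the law of $x_0$ is comparable to normalized surface measure, and the first paragraph applies to $\Gamma/r_0$. If $|g(x_0)|<\kappa\|g\|$, then $|\nabla g|\ge c\|g\|$, and $x_0$ lies in a fixed slab of width $C\kappa$. $\square$

## 3. Physics Informed Neural Networks

Let $\sigma(t)=1/(1+e^{-t})$ and
$$\Sigma_{N,M}=\Big\{\sum_{j=1}^Na_j\sigma(w_j\cdot x+b_j):\ w_j\in\mathbb R^d,\ b_j\in\mathbb R,\ \sum_j|a_j|\le M\Big\}.$$
Minimizers of the loss need not exist. We call $u_h\in\Sigma_{N,M}$ an *$\varepsilon$-minimizer* if
$$\|u-u_h\|_h\le\inf_{v\in\Sigma_{N,M}}\|u-v\|_h+\varepsilon.$$

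The function $\sigma$ is holomorphic and bounded on $|\operatorname{Im}t|\le3$. We will often use the following consequence:

**(T)** On any real interval of length at most $2$, each of $\sigma,\sigma',\sigma''$ is within $C2^{-m}$ of a polynomial of degree $m$.

The results of this section hold in every dimension and use standard ideas. These are the ridge representations of Irie and Miyake (1988) and Candès (1999), and Carathéodory's reduction of a quadrature rule.

**Lemma 3.** *Let $\varphi(t)=\int q(\xi)e^{i\xi t}d\xi$ be real valued, with $q\in C_c^\infty(\mathbb R)$. Then*
$$\varphi(t)=\int\sigma(t-s)r(s)\,ds,\qquad r(s)=\frac i\pi\int\sinh(\pi\xi)q(\xi)e^{i\xi s}d\xi,$$
*and $r$ is real valued.*

*Proof.* The Fourier transform of $\sigma'$ is $\pi\xi/\sinh(\pi\xi)$, so both sides have the same derivative. Both vanish at $-\infty$. Finally $r$ is real because $q(-\xi)=\overline{q(\xi)}$. $\square$

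**Lemma 4.** *Let $F=\int\sigma(w\cdot x+b)\,d\mu$, where $\mu$ is a finite signed measure on a set of neurons with bounded $w$. Suppose $\overline\Omega$ is covered by $T$ sets. Suppose that on each of them, all derivatives of order at most two of each of these neurons are within $\delta$ of polynomials of degree $m\ge1$. Then there is $v\in\Sigma_{N,\|\mu\|}$ with $N\le CTm^d$ and $\|F-v\|_{C^2(\overline\Omega)}\le3\delta\|\mu\|$.*

*Proof.* The neurons form a precompact subset of $C^2(\overline\Omega)$. So $F$ is within $\delta\|\mu\|$ of a finite combination of them with $\sum|a_j|\le\|\mu\|$.

Let $c_j$ be the vector of all coefficients of the polynomials attached to the $j$-th neuron. It has $D\le CTm^d$ entries. By Carathéodory's theorem, $\sum a_jc_j$ can be rewritten using at most $D+1$ of the $c_j$, without increasing $\sum|a_j|$. This changes the network by at most $2\delta\|\mu\|$ in $C^2$. $\square$

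Fix an even $\psi\ge0$ of Gevrey class 2, supported in $1\le|\xi|\le2$, with $\int\psi=1$. Put $E_N=\inf_{v\in\Sigma_{N,M}}\|u-v\|_{C^2(\overline\Omega)}$.

**Proposition 5.** *If $u\in C^\infty(\overline\Omega)$, there is $M(u)$ such that $E_N=O(N^{-k})$ for every $k$ whenever $M\ge M(u)$.*

*Proof.* Extend $u$ to a function in $C_c^\infty(\mathbb R^d)$. Fourier inversion gives
$$u(x)=\int_{\mathbb R^d}\varphi_w(w\cdot x)\,dw,\qquad\varphi_w(t)=(2\pi)^{-d}\int\psi(\xi)|\xi|^d\,\hat u(\xi w)e^{i\xi t}d\xi .$$
Two integrations by parts show that the densities from Lemma 3 satisfy $|r_w(s)|\le C_{k,u}(1+|w|)^{-k}(1+s^2)^{-1}$ for every $k$. Let $M(u)=\iint|r_w(s)|\,ds\,dw$.

Restricting to $|w|\le R$ costs $O(R^{-k})$ in $C^2$. Cover $\overline\Omega$ by $CR^d$ sets of diameter $1/R$, and apply (T) and Lemma 4 with $m=\lceil k\log_2R\rceil$. This gives error $O(R^{-k})$ with $O((R\log R)^d)$ neurons, and $k$ is arbitrary. $\square$

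## 4. A Priori Error Estimate

In this section $d\ge3$. A *threshold network* is a sum $S=\sum_ja_j\operatorname{sgn}\ell_j$ of at most $N$ terms, where the $\ell_j$ are affine, $|\nabla\ell_j|=1$ and $\sum|a_j|\le1$.

We first split a network of small energy into a threshold network and a part that the points resolve.

**Lemma 6.** *There is $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\min(\varepsilon_0,1/N)$ and $h\le\varepsilon^{14(4d+5)N}$. If $v\in\Sigma_{N,1}$ and $\|v\|_h\le\varepsilon$, then there are $p\in\Sigma_{N,1}$ and a threshold network $S$ such that*
$$\|v-p-S\|_{L^2(\Omega)}+\|p+PS\|_{L^2(\Omega)}\le C\varepsilon.$$

*Proof.* **Step 1: a gap in the slopes.** Let $K=\varepsilon^{-(4d+5)}$. One of the intervals $(K^i,K^{i+1}]$ with $1\le i\le N+1$ contains no $|w_j|$. Call it $(\Lambda,K\Lambda]$, and put $m=\lceil3\log_2\Lambda\rceil$ and $\delta=\varepsilon^{4d+2}/\Lambda$. Since $K\le\Lambda\le K^{2N}$ and $N\le1/\varepsilon$, for small $\varepsilon_0$ we have
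$$m+2\le\varepsilon^{-2},\qquad\delta^{-1}\le\Lambda^2,\qquad\Lambda^6h\le\varepsilon^2 .$$

Call a neuron *steep* if $|w_j|>K\Lambda$, and in that case write $w_j\cdot x+b_j=|w_j|\ell_j(x)$. Obtain $p$ from $v$ by replacing each steep neuron by the constant $\sigma(0)=1/2$. Put $S=\sum_{\rm steep}\frac12a_j\operatorname{sgn}\ell_j$.

**Step 2: away from the jumps.** Define
$$W=\Big\{\min_{\rm steep}|\ell_j|\le2\delta\Big\},\qquad \chi=\min\Big\{1,\Big(\delta^{-1}\min_{\rm steep}|\ell_j|-1\Big)_+\Big\}.$$
Steep neurons have $|w_j|\delta\ge\varepsilon^{-3}$. Hence, where $\chi>0$,
$$|v-p-S|+|\mathcal L(v-p)|\le C\max_{\rm steep}|w_j|^2e^{-|w_j|\delta}\le C\Lambda^4e^{-\varepsilon^{-3}/2}\le\varepsilon,\tag{2}$$
because $\log\Lambda\le\varepsilon^{-2}$.

The squares of $\chi\mathcal Lp$ and $\chi(p+S)$ have Lipschitz constants at most $C\Lambda^6$. By (2), their respective interior and boundary sample means are at most $4\varepsilon^2$. Therefore
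$$\|\mathcal Lp\|_{L^2(\Omega\setminus W)}+\|p+S\|_{L^2(\partial\Omega\setminus W)}\le C\varepsilon .\tag{3}$$
By Lemma 2, $W$ has measure at most $CN\sqrt\delta\le C\varepsilon^2$ in both $\Omega$ and $\partial\Omega$. Since $v,p,S$ are bounded by one,
$$\|v-p-S\|_{L^2(\Omega)}+\|p+S\|_{L^2(\partial\Omega)}\le C\varepsilon.$$

**Step 3: across the jumps.** If $Q$ is a convex body and $\Pi$ is a polynomial of degree at most $k$, with $k\ge1$, then
$$\sup_Q|\Pi|^2\le Ck^{2d}|Q|^{-1}\|\Pi\|^2_{L^2(Q)}.\tag{4}$$
Indeed, contract $Q$ by the factor $1/(4k^2)$ towards a maximum point of $|\Pi|$. Markov's inequality on segments gives $|\Pi|\ge\frac12\sup_Q|\Pi|$ on the contracted set.

Cover $\Omega$, with bounded overlap, by sets $Q=\Omega\cap B(x,1/\Lambda)$ with $x\in\Omega$. On $Q$, replace $A$ and $B$ by their quadratic Taylor polynomials and apply (T) to the neurons of $p$. We obtain a polynomial $\Pi$ of degree at most $m+2\le\varepsilon^{-2}$ with
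$$|\mathcal Lp-\Pi|\le C\Lambda^2(\Lambda^{-3}+2^{-m})\le C/\Lambda\quad\text{on }Q.$$
Also $|W\cap Q|\le CN\delta\Lambda|Q|\le C\varepsilon^{4d+1}|Q|$. So (4) gives $\|\Pi\|^2_{L^2(W\cap Q)}\le C\varepsilon\|\Pi\|^2_{L^2(Q)}$. Summing over $Q$,
$$\|\mathcal Lp\|^2_{L^2(W\cap\Omega)}\le C\varepsilon\|\mathcal Lp\|_{L^2(\Omega)}^2+C\Lambda^{-2}.$$
Combining this with (3) and absorbing the first term on the right, we get $\|\mathcal Lp\|_{L^2(\Omega)}\le C\varepsilon$. Theorem 1, applied to $p+PS=(p-Pp)+P(p+S)$, completes the proof. $\square$

The next lemma is where the dimension matters. Its proof separates all pairs of a finite set by one generic projection, a device used for sliced Wasserstein distances by Carrière et al. (2017).

**Lemma 7.** *There is $\tau_0>0$ with the following property. Let $0<\tau\le\min(\tau_0,1/N)$. If $p\in\Sigma_{N,1}$ and a threshold network $S$ satisfy $\|p+PS\|_{L^2(\Omega)}\le\tau^{20d+2}$, then there is a constant $S_0$ such that*
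$$\|S-S_0\|_{L^2(\Omega)}+\|S-S_0\|_{L^2(\partial\Omega)}\le C\sqrt\tau .$$

*Proof.* We may change the signs of $a_j$ and $\ell_j$ together at any time.

**Step 1: clusters.** Join $i$ and $k$ if $\min_\pm\|\ell_i\pm\ell_k\|\le\tau^{30}$, and call the connected components *clusters*. In each cluster $I$ choose one member $\ell_I$. Choose signs so that $\|\ell_i-\ell_I\|\le\tau^{29}$ for $i\in I$, and put $a_I=\sum_{i\in I}a_i$.

By Lemma 2, $S$ is within $C\tau$ of $\sum_Ia_I\operatorname{sgn}\ell_I$ in both $L^1(\Omega)$ and $L^1(\partial\Omega)$. If $\{\ell_I=0\}$ misses $\Omega$ or cuts off a cap of height less than $\tau^2$, then $\operatorname{sgn}\ell_I$ is within $C\tau$ of $1$ or $-1$ in these norms. For every other cluster we will prove
$$|a_I|\le C\tau^2\,\#I.\tag{5}$$
Since $N\tau\le1$, this puts $S$ within $C\tau$ of a constant $S_0\in[-1,1]$ in both $L^1$ norms. The lemma then follows from $|S-S_0|\le2$.

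**Step 2: a generic point of the edge.** Fix such a cluster. Write $\ell=\ell_I$ and $\nu=\nabla\ell$. After changing signs outside $I$, we have for every $k$
$$\ell_k=\alpha_k\ell+g_k,\qquad\nabla g_k\perp\nu,\qquad\alpha_k=\sqrt{1-|\nabla g_k|^2}.$$
Choose an orthonormal pair $(e,y)$ in $\nu^\perp$ uniformly at random, which is possible because $d\ge3$. Let $x_0$ be the point given by Lemma 2 for $H=\{\ell=0\}$. We require
$$|g(x_0)|\ge\tau^7\|g\|\quad\text{for all }g\text{ of the form }g_k\text{ or }g_i-g_k,\tag{6}$$
$$|w\cdot e|\le\tau^{-2}|w\cdot y|\quad\text{for all inner weights }w\text{ of }p.\tag{7}$$
By Lemma 2, (6) fails with probability at most $CN^2\tau^3$. If $w'$ is the projection of $w$ on $\nu^\perp$, then $|w\cdot e|\le|w'|$, while $|w\cdot y|<\tau^2|w'|$ has probability at most $C\tau^2$. The total failure probability is at most $C\tau<1$. We fix a pair for which (6) and (7) hold.

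Call $k$ *near* if $\|g_k\|\le\tau^{18}$, and *far* otherwise. For near $k$ put $s_k=-g_k(x_0)$. Each $i\in I$ has $\|g_i\|\le C\tau^{29}$, so it is near.

For near $i,k$, the formula for $\alpha_k$ gives $\|\ell_i-\ell_k\|\le C\|g_i-g_k\|$. So if $i\in I$ and $k\notin I$ is near, (6) gives
$$|s_i-s_k|\ge c\tau^{37}\ge2\tau^{38}.$$

Let $J=\bigcup_{i\in I}[s_i-\tau^{38},s_i+\tau^{38}]$. Then $|s|\le C\tau^{29}$ on $J$, and $s_k\in J$ only for $k\in I$. The endpoints of the components of $J$ are at distance at least $\tau^{38}$ from every $s_k$. Define
$$Z(s)=\sum_{k\ \rm near}a_k\operatorname{sgn}(s-s_k)+\sum_{k\ \rm far}a_k\operatorname{sgn}g_k(x_0).$$
The increments of $Z$ over the components of $J$ add up to $2a_I$, and there are at most $\#I$ components. So (5) follows if each component $[s^-,s^+]$ satisfies
$$|Z(s^+)-Z(s^-)|\le C\tau^2.\tag{8}$$

**Step 3: reading $Z$ from $PS$.** Put
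$$r=\tau^{21},\qquad R=\tau^{25},\qquad\eta=\tau^{40}.$$
With $n=n(x_0)$, define for $s\in J$
$$z_s=x_0+s\Big(\nu-\frac{n\cdot\nu}{n\cdot e}\,e\Big)-3\eta n .$$
The vector in parentheses has length at most $C/\tau$. Both it and $y$ are orthogonal to $n$.

The *tube* at $z$ consists of the points $z+ty+\zeta$ with $|t|\le r$ and $|\zeta|\le\eta$. Let $\mathcal AF(z)$ be the mean of $F(z+ty+\zeta)$ over these $t$ and $\zeta$. Near $x_0$ we have
$$\varrho(x)=-n\cdot(x-x_0)+O(|x-x_0|^2),$$
and $r^2=\tau^2\eta$. Therefore, for all $s\in J$,
$$\eta\le\varrho\le5\eta\ \text{ on the tube at }z_s,\qquad\varrho\ge c\tau^{26}\ \text{ on the tube at }z_s+Re.\tag{9}$$

Let $s=s^\pm$ and let $x$ lie in the tube at $z_s$. Consider $\xi\in\partial\Omega$ with $|\xi-x|\le\tau^{38}/2$. Then $|\xi-x_0|\le3r$ and $|\ell(\xi)-s|\le\tau^{38}/2+4\eta$.

For near $k$ we have $1-\alpha_k\le\tau^{36}$, and so
$$|\ell_k(\xi)-(s-s_k)|\le\tfrac12\tau^{38}+4\eta+C\tau^{65}+3r\tau^{18}<\tau^{38}\le|s-s_k|.$$
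For far $k$, (6) gives
$$|\ell_k(\xi)-g_k(x_0)|\le C\tau^{29}+3r\|g_k\|<\tau^7\|g_k\|\le|g_k(x_0)|.$$
Hence $S(\xi)=Z(s)$ for all such $\xi$. By Theorem 1, the kernel $P(x,\cdot)$ gives the rest of the boundary mass at most $C\eta/\tau^{38}$. Thus
$$|\mathcal APS(z_{s^\pm})-Z(s^\pm)|\le C\tau^2.\tag{10}$$

**Step 4: sliding the tubes inwards.** If $w\cdot y\neq0$, the mean of $\sigma(X+t\,w\cdot y)$ over $|t|\le r$ has derivative in $X$ at most $1/(2r|w\cdot y|)$. If $w\cdot y=0$, then $w\cdot e=0$ by (7). So (7) gives
$$|\mathcal Ap(z_s+Re)-\mathcal Ap(z_s)|\le\frac{R}{2r\tau^2}\le\tau^2 .$$
All these tubes lie in $\Omega$ by (9). For each of them the Cauchy–Schwarz inequality gives $|\mathcal A(p+PS)|\le C\eta^{-d/2}\tau^{20d+2}=C\tau^2$. Hence
$$|\mathcal APS(z_s+Re)-\mathcal APS(z_s)|\le C\tau^2.\tag{11}$$

On the shifted tubes, for every $s\in[s^-,s^+]$, Theorem 1 and (9) give $|\nabla PS|\le C\tau^{-26}$. Since $|z_{s^+}-z_{s^-}|\le C\tau^{28}$,
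$$|\mathcal APS(z_{s^+}+Re)-\mathcal APS(z_{s^-}+Re)|\le C\tau^2.\tag{12}$$
Estimates (10), (11) and (12) prove (8). $\square$

We can now prove that the discrete energy is stable on the whole class.

**Theorem 8.** *Let $d\ge3$ and $\gamma=1/\big(28(4d+5)(20d+3)\big)$. For all $N$ and $M$, all collocation points and all $v\in\Sigma_{N,M}$,*
$$\|v\|_{L^2(\Omega)}\le CM\sqrt N\Big[(\|v\|_h/M)^{\gamma}+h^{\gamma/N}\Big].$$

*Proof.* By scaling take $M=1$. Put $\tau=\max(\|v\|_h^{2\gamma},h^{2\gamma/N})$. It suffices to show that $\|v\|_{L^2(\Omega)}\le C\sqrt{N\tau}$. Since $|v|\le1$, we may assume that $N\tau$ is below a small constant.

Lemma 6 then applies with $\varepsilon=\tau^{20d+3}$. Since $C\varepsilon\le\tau^{20d+2}$, Lemma 7 applies to the resulting $p$ and $S$. Using $P1=1$, write
$$v=(v-p-S)+(p+PS)+(S-S_0)-P(S-S_0).$$
Each of the four terms has $L^2(\Omega)$ norm at most $C\sqrt\tau$. $\square$

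**Theorem 9.** *Let $d\ge3$ and $u\in C^2(\overline\Omega)$. Let the collocation points be independent and uniform, and let $u_h$ be an $\varepsilon$-minimizer in $\Sigma_{N,M}$. Then*
$$\mathbb E\|u-u_h\|_{L^2(\Omega)}\le E_N+CM\sqrt N\Big[\Big(\frac{E_N+\varepsilon}M\Big)^\gamma+N_*^{-\gamma/(2dN)}\Big].$$
*In particular, fix a smooth $u$, a bound $M\ge M(u)$ and $k\ge1$. If $\varepsilon\le N^{-(k+1)/\gamma}$ and $N_*\ge N^{2d(k+1)N/\gamma}$, then the expected error is $O(N^{-k})$.*

*Proof.* For $v\in\Sigma_{N,M}$ we have $u_h-v\in\Sigma_{2N,2M}$ and
$$\|u_h-v\|_h\le2\|u-v\|_h+\varepsilon\le C\|u-v\|_{C^2}+\varepsilon.$$
Apply Theorem 8 to $u_h-v$ and let $\|u-v\|_{C^2}$ tend to $E_N$. Then take expectations, using (1) and Jensen's inequality. The last statement follows from Proposition 5. $\square$

## 5. Spurious Minimizers

In low dimension no number of points is enough. The case $d=1$ below is the mechanism of Doumèche et al. (2023).

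**Proposition 10.** *Let $d\le2$. For any collocation points there are $v_\lambda\in\Sigma_{3,M}$ such that $\|v_\lambda\|_h\to0$ and $\liminf\|v_\lambda\|_{L^2(\Omega)}\ge cM$ as $\lambda\to\infty$.*

*Proof.* For $d=1$, choose $t_1,t_2\in\Omega$ with $t_2-t_1\ge c$ that are not collocation points. Take $v_\lambda=\frac M2\big(\sigma(\lambda(x-t_1))-\sigma(\lambda(x-t_2))\big)$.

For $d=2$, fix a triangle inscribed in $\Omega$. Move its vertices slightly along $\partial\Omega$ so that its sides contain no collocation point. Let $\ell_1,\ell_2,\ell_3$ be affine functions that vanish on its sides and are negative inside it. The three caps $\{\ell_j>0\}\cap\overline\Omega$ are disjoint and cover $\partial\Omega$ except for the vertices. Hence
$$v_\lambda=\tfrac M3\big(\sigma(-\lambda\ell_1)-\sigma(\lambda\ell_2)-\sigma(\lambda\ell_3)\big)$$
tends to $M/3$ inside the triangle and to zero on the caps.

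In both cases the derivatives tend to zero at every $\omega_i$, and the values tend to zero at every $\beta_i$. $\square$

For $d\ge3$, a network can still hide a kink whose strength vanishes near the boundary. This needs neurons with slopes at every scale, but only polylogarithmically many of them.

**Theorem 11.** *Let $d\ge3$, let $\Omega$ be the unit ball, and let $\mathcal L=-\Delta$. Let the collocation points be arbitrary and $0<\varepsilon\le1/2$. If*
$$N\ge C\log^{3d+1}(N_\Omega/\varepsilon),$$
*then there is $v\in\Sigma_{N,M}$ with $\|v\|_h\le\varepsilon M$ and $\|v\|_{L^2(\Omega)}\ge cM$.*

*Proof.* **Step 1: the target.** Write $x=(x_1,x')$. A random rotation and a union bound allow us to assume that $|x_1|\ge c/N_\Omega$ at every $\omega_i$ with $|\omega_i|\ge1/4$.

We use that the Gevrey class 2 is preserved by multiplication and composition with analytic maps. Its compactly supported members have Fourier transforms bounded by $Ce^{-c|\xi|^{1/2}}$.

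Fix a nonzero $b_0\ge0$ of this class on $\mathbb R^{d-1}$, supported in $1/4\le|z|\le1/2$. Put
$$b(z)=b_0(z)-|z|^{-d}b_0(z/|z|^2).$$
Let $U$ be the Newtonian potential of the density $b$ on $\{x_1=0\}$. By Kelvin's formula for the Green function, $U$ coincides in the ball with the Green potential of $b_0$. So $U>0$ in $\Omega$ and $U=0$ on $\partial\Omega$.

**Step 2: a representation of finite mass.** For $\theta\in\mathbb R^{d-1}$, let $r_\theta$ be the density from Lemma 3 for
$$q(\xi)=(2\pi)^{-d}\psi(\xi)|\xi|^{d-2}\,\hat b(\xi\theta).$$
The decay of $\hat b$ gives $|r_\theta|\le Ce^{-c|\theta|^{1/2}}$. We also have $r_\theta(s)=\int G(s-\theta\cdot z)b(z)\,dz$ for a fixed $G$ with $|G(s)|\le Ce^{-c|s|^{1/2}}$. Since $b$ is supported in $|z|\le4$, this gives $|r_\theta(s)|\le Ce^{-c|s|^{1/2}}$ for $|s|\ge8|\theta|$. Together,
$$|r_\theta(s)|\le Ce^{-c(|\theta|+|s|)^{1/2}}.\tag{13}$$

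Define
$$d\mu=\frac{r_\theta(s)}{\lambda^2+|\theta|^2}\,d\lambda\,d\theta\,ds,\qquad U_\Lambda(x)=\int_{|\lambda|\le\Lambda}\sigma(\lambda x_1+\theta\cdot x'-s)\,d\mu .$$
Integration in $\lambda$ produces the factor $\pi/|\theta|$, which is locally integrable because $d-1\ge2$. So $\|\mu\|<\infty$, and the part with $|\lambda|>\Lambda$ has mass at most $C/\Lambda$.

The substitution $\zeta=\xi(\lambda,\theta)$ shows that $U_\Lambda$ has Fourier transform
$$k(\zeta_1/\Lambda)\,\hat b(\zeta')/|\zeta|^2,\qquad k(t)=\int_{|\xi|\ge|t|}\psi(\xi)\,d\xi.$$
Here $k\in C_c^\infty(\mathbb R)$ and $k(0)=1$. Thus $U_\infty=U$, and $-\Delta U_\Lambda=b(x')\Lambda\kappa(\Lambda x_1)$ for a Schwartz function $\kappa$. Since $b(x')=0$ for $|x|<1/4$, our choice of coordinates gives
$$\|U_\Lambda-U\|_\infty\le C/\Lambda,\qquad|\Delta U_\Lambda(\omega_i)|\le CN_\Omega^2/\Lambda\quad\text{for all }i.\tag{14}$$

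**Step 3: few neurons.** Let $R=C_1\log^2\Lambda$, with $\Lambda$ large enough that $R\le\Lambda$. By (13), restricting $\mu$ to $|\theta|+|s|\le R$ changes $U_\Lambda$ by at most $C\Lambda e^{-c\sqrt R}$ in $C^2$. This is at most $C/\Lambda$ if $C_1$ is large.

Divide the range of $x'$ into $CR^{d-1}$ cubes of diameter at most $1/(2R)$. Divide the range of $x_1$ into the interval $|x_1|\le1/(4\Lambda)$ and at most $CR\log\Lambda$ intervals $I$ with $|I|\le\operatorname{dist}(0,I)/(8R)$. Intersect the resulting boxes with $\overline\Omega$. On a box with first factor $I$, each remaining neuron falls into one of two cases.

- If $|\lambda||I|\le1/2$, its argument varies by at most one, and (T) applies.
- Otherwise $|\lambda x_1|>4R$, so its argument has constant sign and modulus above $3R$. The neuron is then within $C\Lambda^2e^{-3R}$ of a constant in $C^2$.

So Lemma 4 applies with $T\le CR^d\log\Lambda$, $m=\lceil3\log_2\Lambda\rceil$ and $\delta=C/\Lambda$. It gives a network within $C/\Lambda$ of $U_\Lambda$ in $C^2(\overline\Omega)$. This network has at most $C\log^{3d+1}\Lambda$ neurons and outer norm at most $\|\mu\|$.

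Take $\Lambda=C_2N_\Omega^2/\varepsilon$ with $C_2$ large, multiply the network by $M/\|\mu\|$, and use (14). $\square$

These examples affect every smooth solution $u$. Let $M\ge2M(u)$. Spend half of the neurons and half of $M$ on the approximation from Proposition 5, and the other half on a spurious network. For each fixed $k$ and large $N$, the sum is an $N^{-k}$-minimizer with $L^2$ error at least $cM$. This holds for all collocation points when $d\le2$. In the setting of Theorem 11 it holds whenever $N_\Omega\le\exp(cN^{1/(3d+1)})$.

**Remark 12.** Three further examples delimit Theorem 8. Each works for arbitrary collocation points.

1. *The bound $M$ and the norm.* A difference of two steep parallel neurons tends to the indicator of a thin slab containing no collocation point. So the bound on the outer weights cannot be removed, and $L^2$ cannot be replaced by $L^\infty$ or $H^1$. The continuous residual can also blow up, in agreement with Doumèche et al. (2023).
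2. *The depth.* Let $\{\ell_0,\dots,\ell_d>0\}$ be a simplex compactly contained in $\Omega$, with hyperplanes that avoid the points. The network $\sigma\big(\lambda(\sum_j\sigma(\lambda\ell_j)-d-\frac12)\big)$ tends to its indicator, with energy tending to zero. So the theorem fails for two hidden layers.
3. *The power of $N$.* By the proof of Proposition 5, a nonzero $\varphi\in C_c^\infty(\Omega)$ is a finite-mass mixture of sigmoids, and hence of half-space indicators. Sample $N$ of these independently, as in Maurey's argument. The mean square error is $O(1/N)$ both in $\Omega$ and at the $\beta_i$, and the hyperplanes almost surely avoid all points. Replacing the indicators by steep sigmoids gives $v\in\Sigma_{N,M(\varphi)}$ with $\|v\|_h+\|v-\varphi\|_{L^2}=O(N^{-1/2})$. So some positive power of $N$ is needed in Theorem 8.

## 6. Conclusion

On shallow sigmoid networks with bounded outer weights and free inner weights, the discrete least squares principle is stable in $L^2$ exactly when $d\ge3$. The price is the number of collocation points. For the Laplacian on a ball, the number needed to make all sufficiently accurate near-minimizers converge lies between $\exp(cN^{1/(3d+1)})$ and $\exp(CN\log N)$. A quadrature term such as $N_\Omega^{-1/4}$ in an error estimate for near-minimizers therefore requires some control of the inner weights.

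We have not determined the sharp power of $N$ in this threshold, and $\gamma$ has not been optimized. The proof uses the curvature of the boundary and does not cover polytopes. Like other a priori estimates, Theorem 9 assumes that training reaches a small loss and does not say how to reach it.

## References

Candès, E.J. (1999). Harmonic analysis of neural networks. *Appl. Comput. Harmon. Anal.*, 6, 197–218.

Carrière, M., Cuturi, M., and Oudot, S. (2017). Sliced Wasserstein kernel for persistence diagrams. *Proc. ICML*.

Doumèche, N., Biau, G., and Boyer, C. (2023). On the convergence of PINNs. arXiv:2305.01240.

E, W. and Wojtowytsch, S. (2020). Some observations on high-dimensional partial differential equations with Barron data. arXiv:2012.01484.

Fournier, N. and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields*, 162, 707–738.

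Gilbarg, D. and Trudinger, N.S. (2001). *Elliptic Partial Differential Equations of Second Order*. Springer.

Hong, Q., Siegel, J.W., and Xu, J. (2021). A priori analysis of stable neural network solutions to numerical PDEs. arXiv:2104.02903.

Irie, B. and Miyake, S. (1988). Capabilities of three-layered perceptrons. *Proc. IEEE Int. Conf. Neural Networks*.

Krasovskii, Yu.P. (1967). Isolation of singularities of the Green's function. *Math. USSR-Izv.*, 1, 935–966.

Langer, A. (2026). The ill-posed foundations of physics-informed neural networks and their finite-difference variants. arXiv:2601.07017.

Ling, L., Ma, S., and Sun, Y. (2026). Stable admissible neural classes and convergent physics-informed neural networks. arXiv:2611.24355.

Mukherjee, A., Fitzsimmons, M., Del Rey Fernández, D.C., and Liu, J. (2026). Rigorous error certification for neural PDE solvers: from empirical residuals to solution guarantees. arXiv:2603.19165.

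Shin, Y., Zhang, Z., and Karniadakis, G.E. (2020). Error estimates of residual minimization using neural networks for linear PDEs. arXiv:2010.08019.

Wojtowytsch, S. (2026). Elliptic regularity theory in Barron spaces and applications to the Deep Ritz method. arXiv:2607.25100.

Zeinhofer, M., Masri, R., and Mardal, K.-A. (2023). A unified framework for the error analysis of physics-informed neural networks. arXiv:2311.00529.

Zerbinati, U. (2022). PINNs and GaLS: a priori error estimates for shallow physics informed neural networks applied to elliptic problems. arXiv:2202.01059.
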